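# Averaging Matrix Mirror Descent Is Universal on Semidefinite Zero-Sum Games, and Its Convergence Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by equilibrium computation on semidefinite matrix spaces, we study the long-run behavior of mirror descent with the quantum entropy on monotone variational inequalities. Its averaged iterate is known to approach the solution set. We ask what it does along that set, and show that monotonicity imposes essentially no restriction, even for linear skew-symmetric mappings, i.e., quantum zero-sum games. Our contribution is two-fold. (i) For every polynomial vector field on a sphere we construct a game on which the averaged iterate follows an exact trajectory of that field in logarithmic time, with vanishing error. This holds from the standard initial point, for all nonsummable stepsizes in $(0,1]$. (ii) In a fixed dimension, deciding whether the averaged iterate converges on a given rational game is $\Pi^0_3$-complete, hence undecidable. Even when convergence is promised, the limit cannot be approximated by an algorithm. Both results also hold for the last iterate, and for matrix mirror-prox and optimistic matrix multiplicative weights.

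## I. Introduction

Let $\mathcal X=\{X\in\mathbb S_n^+:\operatorname{tr}X=1\}$ and let $F:\mathcal X\to\mathbb S_n$ be monotone. The problem VI$(\mathcal X,F)$ asks for $X^*\in\mathcal X$ with
$$\langle F(X^*),X-X^*\rangle\ge0\quad\text{for all }X\in\mathcal X .$$
Majlesinasab, Yousefian and Feizollahi [1] proposed the averaging matrix stochastic mirror descent (AM-SMD) method for this problem. They bound the gap of the averaged iterate by $O(1/\sqrt T)$, and they state that this iterate converges to a solution (see also [2]).

A gap bound shows only that the iterate approaches the solution *set*. In Euclidean geometry, convergence to a single solution is a classical ergodic theorem. We show that with the quantum entropy, the motion along the solution set can instead carry out an arbitrary computation. The gap bound of [1] is not affected.

### A. Motivating Example

In a quantum zero-sum game [3], [4], two players choose density matrices and the payoff is bilinear. A linear map $F$ on $\mathbb S_n$ is *skew* if $\langle F(X),X\rangle=0$ for all $X$. Such a map is monotone, and it defines the game
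$$\min_{X\in\mathcal X}\max_{Z\in\mathcal X}\ \langle X,F(Z)\rangle ,$$
whose optimal strategies are the solutions of VI$(\mathcal X,F)$. If both players run matrix multiplicative weights from $I_n/n$, their strategies coincide, and their common time average is the AM-SMD output. Solving the game is a semidefinite program. All our examples are of this form.

### B. Existing Results

**Convergence to a point.** With Euclidean projections and nonsummable, square-summable stepsizes, the averaged iterate converges to a solution [5]. The last iterate of Popov's method converges as well [6]. On simplices, optimistic multiplicative weights converges in games with a unique equilibrium [8], and Orabona [9] recently proved convergence for all smooth convex–concave problems.

**Obstructions.** Pauwels [10] showed that the boundary condition behind the usual Bregman convergence proof holds only on polytopes. Divergent mirror descent sequences have been built from specially designed distance generating functions [11], [12]. Fictitious play can also fail to select a point [13]. For the quantum entropy, Su et al. [14] give games on which the last iterate converges only polynomially fast.

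**Universality.** Andrade, Frongillo and Piliouras [15], [16] showed that continuous-time replicator dynamics in *general-sum* games can approximate arbitrary dynamics and are Turing complete. This is the closest work in spirit, but those games are not required to be monotone.

*Table I. Long-run behavior of the iterates*

| Reference | Geometry | Problem | Behavior |
|---|---|---|---|
| [5], [6] | Euclidean | monotone / saddle point | converge |
| [9] | entropy, simplex | saddle point | optimistic iterates converge |
| [11], [12] | designed mirror map | optimization | can diverge |
| [14] | quantum entropy | zero-sum | can converge slowly |
| [15], [16] | entropy, continuous time | general-sum | universal |
| This work | quantum entropy | zero-sum | universal, even after averaging |

Our main contributions are as follows.

*(i) Universality (Theorem 1).* Every polynomial flow on a sphere is, after slowing time, the exact asymptotic motion of AM-SMD on a zero-sum game. The mechanism is noncommutative. After total stepsize $s$, an off-diagonal block of the dual matrix has size $s^{1/3}$ and a diagonal block has size $s^{2/3}$. Their Schur complement stays of order one and keeps moving the iterate.

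*(ii) Undecidability (Theorem 2).* Deciding convergence of the method is exactly as hard as deciding convergence of an arbitrary computable sequence. Hence no decidable property of the game characterizes it.

Several tools are borrowed. The Hamiltonian view of zero-sum learning appears in [17], and Lemma 4 is a standard asymptotic-phase argument, cf. [18]. Section IV adapts Branicky's two-phase clock [19] and the polynomial simulations of [20]. Passing through polynomial flows on spheres follows [21]. We prove the versions that we use.

Section II describes the method and the games. Section III proves universality, Section IV proves undecidability, and Section V concludes.

**Notation.** $\mathbb S_n$ is the space of real symmetric matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\oplus$ forms block-diagonal matrices. We write $|\cdot|$ for the Euclidean norm, $S^{N-1}$ for the unit sphere of $\mathbb R^N$, and SOL$(\mathcal X,F)$ for the solution set. The mirror map of the quantum entropy is $\mathcal G(Y)=e^Y/\operatorname{tr}e^Y$.

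## II. Algorithm Outline

**Algorithm 1.** Set $Y_0=0$. Take stepsizes $\eta_t\in(0,1]$ with $\Gamma_t:=\sum_{j\le t}\eta_j\to\infty$. For $t=0,1,\dots$, choose a predictor $\widetilde X_t\in\mathcal X\cup\{0\}$ and set
$$X_t=\mathcal G\big(Y_t-\eta_tF(\widetilde X_t)\big),\qquad Y_{t+1}=Y_t-\eta_tF(X_t),\qquad \overline X_t=\frac1{\Gamma_t}\sum_{j\le t}\eta_jX_j .$$

For linear $F$, this covers four methods:

- $\widetilde X_t=0$ is AM-SMD [1] with an exact oracle, started at $I_n/n$.
- $\widetilde X_t=\mathcal G(Y_t)$ is mirror-prox [7].
- $\widetilde X_t=X_{t-1}$ is optimistic matrix multiplicative weights [4].
- $\widetilde X_t=X_t$ is the entropic proximal point method.

A *run* is any admissible choice of stepsizes and predictors.

We now define the games. Fix $N,d\ge2$ and let
$$\mathbb T=\bigoplus_{j=0}^d(\mathbb R^N)^{\otimes j},\qquad k(x)=(1,x,x^{\otimes2},\dots,x^{\otimes d})\in\mathbb T .$$
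Every polynomial vector field of degree at most $d$ can be written as $f(x)=Ak(x)$ with $A:\mathbb T\to\mathbb R^N$ linear.

**Assumption 1.** (a) $x\cdot f(x)=0$ on $S^{N-1}$. (b) $\|A\|\le\varepsilon$, where $\varepsilon>0$ is a sufficiently small rational number depending only on $N$ and $d$.

Part (b) can always be arranged by slowing time. We take $\varepsilon$ small enough that $|f|\le1/6$ and $f$ is $1/6$-Lipschitz on the unit ball. The flow of $f$ on the sphere is denoted by $\varphi_\tau$.

Let $w=(b,u,c,v)\in\mathbb R\times\mathbb R^N\times\mathbb R\times\mathbb R^N$. Define a vector $\beta(w)\in\mathbb T$ and a symmetric matrix $C_0(w)$ by their action on $\xi=(\xi_0,\dots,\xi_d)\in\mathbb T$:
$$\beta\cdot\xi=13b\,\xi_0+4u\cdot\xi_1+\tfrac{15}2\,u\cdot A\xi,$$
$$\begin{aligned}\xi^TC_0\xi={}&c\,(10\xi_0^2+|\xi_1|^2)+6\xi_0\,v\cdot\xi_1+15\xi_0\,v\cdot A\xi\\&+\frac1{2(d-1)}\sum_{j=1}^{d-1}\Big(c|\xi_j|^2+c|\xi_{j+1}|^2-2(v\otimes\xi_j)\cdot\xi_{j+1}\Big).\end{aligned}\tag{1}$$
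Let $n_1=N+2$, $n_2=\dim\mathbb T+1$ and $n=n_1+n_2+1$. Put
$$B(w)=\begin{pmatrix}\beta^T&0\\0&4b\\0&u\end{pmatrix}\in\mathbb R^{n_1\times n_2},\qquad C(w)=C_0\oplus c,\qquad \mathcal E(w)=\begin{pmatrix}0&B\\B^T&-C\end{pmatrix}.$$
The map $\mathcal E$ is linear in $w$, and $\mathcal E^*$ denotes its adjoint. Let $I_1=I_{n_1}\oplus0_{n_2}$, and define the skew-symmetric matrix $J$ by
$$J(b,u,c,v)=(-c/29,\,-v/5,\,b/29,\,u/5).$$

The game has four further parameters $a_*,z_*,\Lambda,\bar\eta$, which are fixed in Lemma 5. Put $W=a_*I_1+\mathcal E(z_*)$. For $X\in\mathbb S_n$, let $X^\circ$ be its leading $(n-1)\times(n-1)$ block and let $\chi=X_{nn}$. Define
$$\theta(X)=\big(\Lambda\chi a_*,\ \ J\mathcal E^*(X^\circ)+\Lambda\chi z_*,\ \ -\Lambda\langle W,X^\circ\rangle\big),$$
$$\mathcal Y(a,z,y)=\big(aI_1+\mathcal E(z)\big)\oplus y,\qquad F_A(X)=-\bar\eta\,\mathcal Y(\theta(X)).\tag{2}$$
Then
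$$\langle\mathcal Y(\theta(X)),X\rangle=J\mathcal E^*(X^\circ)\cdot\mathcal E^*(X^\circ)+\Lambda\chi\langle W,X^\circ\rangle-\Lambda\chi\langle W,X^\circ\rangle=0,$$
so $F_A$ is skew. The last coordinate serves only to carry the standard initial point to a prescribed state.

Set $\gamma_t=\bar\eta\eta_t$. Every run satisfies $Y_t=\mathcal Y(\vartheta_t)$, where $\vartheta_t=(a_t,z_t,y_t)$, $\vartheta_0=0$, and
$$\vartheta_{t+1}=\vartheta_t+\gamma_t\theta(X_t),\qquad X_t=\mathcal G\big(\mathcal Y(\vartheta_t+\gamma_t\theta(\widetilde X_t))\big).\tag{3}$$

## III. Convergence Analysis

Assumption 1 is in force throughout this section. Unless stated otherwise, constants in $O(\cdot)$ depend only on $N$ and $d$.

Let $\Delta$ be the diagonal matrix with $s^\Delta w=(s^{1/3}b,s^{1/3}u,s^{2/3}c,s^{2/3}v)$. Where $C(w)\succ0$, define
$$M=BC^{-1}B^T,\qquad\rho=\mathcal G(M),\qquad\mathcal H=\log\operatorname{tr}e^M .$$
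The eigenvalues of $M$ are $\Psi_1=\beta^TC_0^{-1}\beta$, $\Psi_2=(16b^2+|u|^2)/c$, and $N$ zeros. Hence
$$\mathcal H=\log(e^{\Psi_1}+e^{\Psi_2}+N).$$
The first lemma is proved in the Appendix.

**Lemma 1.** *Let $Y=aI_1+\mathcal E(s^\Delta w)$ with $s\ge1$. Uniformly for bounded $a$, $w$ and $C(w)^{-1}\succ0$,*
$$\operatorname{tr}e^Y=e^{a+\mathcal H(w)}+O(s^{-1/3}),\qquad\mathcal G(Y)=\rho(w)\oplus0+O(s^{-1/3}),$$
$$s^\Delta\mathcal E^*(\mathcal G(Y))=\nabla\mathcal H(w)+O(s^{-1/3}).$$

Since $s^{-\Delta}Js^{-\Delta}=J/s$, the rescaled dual variable will be governed, in the time $\log s$, by the vector field
$$V(w)=-\Delta w+J\nabla\mathcal H(w).$$
We next find $f$ inside $V$. For $E>0$ let
$$\mu=\frac{e^E}{2e^E+N},\qquad\kappa=\Big(\frac E{51\mu}\Big)^{1/3},\qquad b=3\mu\kappa^2,\qquad c=3\mu\kappa .$$
For $x\in S^{N-1}$ set $m(E,x)=(b,bx,c,cx)$. These points form an $N$-dimensional manifold $\mathcal M$ that does not depend on $A$. Let $E_0=\log2$ and $\mathcal M_0=\{m(E_0,x):x\in S^{N-1}\}$.

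**Lemma 2.** *At $m(E,x)$ we have $C\succ0$, $\Psi_1=\Psi_2=E$, and*
$$\nabla\mathcal H=\mu\big(58\kappa,\ \kappa(10x+15f),\ -29\kappa^2,\ -\kappa^2(5x+15f)\big),\tag{4}$$
*where $f=f(x)$. The field $V$ is tangent to $\mathcal M$, and on $\mathcal M$ it reads $E'=0$, $x'=f(x)$.*

*Proof.* Consider first $w=(1,x,1,x)$. There (1) becomes
$$\xi_0^2+|\xi_1+3\xi_0x|^2+\frac1{2(d-1)}\sum_{j=1}^{d-1}|\xi_{j+1}-x\otimes\xi_j|^2+15\xi_0\,x\cdot A\xi ,$$
which is positive definite for small $\varepsilon$. Polarizing, and using $x\cdot f(x)=0$, gives
$$\xi^TC_0k(x)=13\xi_0+4x\cdot\xi_1+\tfrac{15}2x\cdot A\xi=\beta\cdot\xi .$$
Thus $C_0^{-1}\beta=k(x)$ and $\Psi_1=\Psi_2=17$. From $d\Psi_1=2k\cdot d\beta-k^T(dC_0)k$ we obtain
$$\nabla\Psi_1=(26,\ 8x+15f,\ -12,\ -5x-15f),\qquad\nabla\Psi_2=(32,\ 2x,\ -17,\ 0).$$

Each $\Psi_i$ is homogeneous of degree $2$ in $(b,u)$ and of degree $-1$ in $(c,v)$. At $m(E,x)$ we have $b/c=\kappa$ and $17b^2/c=E$. So $\Psi_1=\Psi_2=E$ and $\nabla\mathcal H=\mu\nabla(\Psi_1+\Psi_2)$, which gives (4). Consequently
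$$J\nabla\mathcal H=\big(\tfrac b3,\ \tfrac b3x+bf,\ \tfrac{2c}3,\ \tfrac{2c}3x+cf\big),\qquad V=(0,\,bf,\,0,\,cf).\qquad\blacksquare$$

Let $V_0$ be the field $V$ for $A=0$. By Lemma 2 it vanishes on $\mathcal M$.

**Lemma 3.** *At every point of $\mathcal M$, the Jacobian $DV_0$ has $N$ zero eigenvalues, belonging to the tangent space of $\mathcal M$. Its other $N+2$ eigenvalues have real part at most $-1/2$.*

*Proof.* For $A=0$, the function $\mathcal H$ is invariant under $(u,v)\mapsto(Ru,Rv)$ for orthogonal $R$. Considering those $R$ that fix $x$, we see that $DV_0$ splits into one radial $4\times4$ block and $N-1$ equal $2\times2$ blocks. The latter act on the planes spanned by $(0,e,0,0)$ and $(0,0,0,e)$, with $e\perp x$.

On each such plane $J\nabla^2\mathcal H$ has trace zero, so $DV_0$ has trace $-1$. The plane contains a tangent vector of $\mathcal M$. Its eigenvalues are therefore $0$ and $-1$.

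Write a radial perturbation as $(bp_0,\,bp_1x,\,cq_0,\,cq_1x)$. Let $(\mu b^2/c)\,Q$ be the second-order Taylor term of $\mathcal H$ in these variables. Since $\mu b/c^2=1/3$, the linearized equations are
$$p_i'=-\frac{p_i}3-\frac1{3\nu_i}\frac{\partial Q}{\partial q_i},\qquad q_i'=-\frac{2q_i}3+\frac1{3\nu_i}\frac{\partial Q}{\partial p_i},\qquad(\nu_0,\nu_1)=(29,5).\tag{5}$$
Introduce the sums $\bar p=29p_0+5p_1$, $\bar q=29q_0+5q_1$ and the differences $p=p_1-p_0$, $q=q_1-q_0$.

To compute $Q$, we may by homogeneity expand the $\Psi_i$ at $(1,x,1,x)$, treating $u,v$ as scalar multiples of $x$. In the formula $\Psi_1=\max_\xi(2\beta\cdot\xi-\xi^TC_0\xi)$, restrict $\xi$ to vectors $(\xi_0,hx,hx^{\otimes2},\dots,hx^{\otimes d})$. This gives
$$\Psi_1\ge\Psi_1^\circ:=\begin{pmatrix}13b\\4u\end{pmatrix}^T\begin{pmatrix}10c&3v\\3v&2c-v\end{pmatrix}^{-1}\begin{pmatrix}13b\\4u\end{pmatrix},$$
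with equality when $u=b$ and $v=c$. So the second-order term of $\Psi_1-\Psi_1^\circ$ is a nonnegative form in $(p,q)$ alone. With $r=p_0-q_0$, the second-order term of $\Psi_1^\circ+\Psi_2$ is
$$\begin{aligned}&(r-12p+3q)^2+(4r+4p-2q)^2+16r^2+(r+p)^2\\&\qquad=\tfrac1{34}\big[(\bar p-\bar q)^2+5449p^2-2942pq+417q^2\big].\end{aligned}$$

The remaining terms come from
$$\nabla^2\mathcal H=\mu\nabla^2(\Psi_1+\Psi_2)+\tfrac\mu2(d\Psi_1-d\Psi_2)^2+(\tfrac\mu2-\mu^2)(d\Psi_1+d\Psi_2)^2 .$$
By the gradients in the proof of Lemma 2, $d\Psi_1-d\Psi_2$ is a multiple of $6p-5q$, and $d\Psi_1+d\Psi_2$ is a multiple of $2\bar p-\bar q$. Therefore
$$Q=Q_s(\bar p,\bar q)+Q_d(p,q),\qquad34\,Q_d\ge5449p^2-2942pq+417q^2 .$$

It follows that (5) decouples into sums and differences. The system for $(\bar p,\bar q)$ has trace $-1$ and contains the tangent vector $\partial m/\partial E$, so its eigenvalues are $0$ and $-1$. The differences satisfy
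$$p'=-\frac p2-\frac{\partial\widehat Q}{\partial q},\qquad q'=-\frac q2+\frac{\partial\widehat Q}{\partial p},\qquad\widehat Q=\frac{34}{435}Q_d-\frac{pq}6 .$$
Here $435\,\widehat Q\ge5449p^2-3014.5\,pq+417q^2$. This form is positive definite, because
$$4\cdot5449\cdot417=9088932>9087210.25=3014.5^2 .$$
The last two eigenvalues thus have real part $-1/2$. $\blacksquare$

**Lemma 4.** *Fix $K$, and let $\tau_0$ be sufficiently large. Let $w(\tau)$, $\tau_0\le\tau<\tau_1\le\infty$, be a locally Lipschitz curve with*
$$|w(\tau_0)-m(E_0,x_0)|\le Ke^{-\tau_0/3},\qquad|w'-V(w)|\le Ke^{-\tau/3}\ \text{ a.e.}$$
*Then $\operatorname{dist}(w(\tau),\mathcal M_0)=O(e^{-\tau_0/3})$ throughout. If $\tau_1=\infty$, there are $E$ and $x_*\in S^{N-1}$, within $O(e^{-\tau_0/3})$ of $E_0$ and $x_0$, such that*
$$w(\tau)=m\big(E,\varphi_{\tau-\tau_0}(x_*)\big)+O(e^{-\tau/3}).$$
*The constants may depend on $K$.*

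*Proof.* For $m\in\mathcal M$ near $\mathcal M_0$, let $\Pi_m$ be the orthogonal projector onto the normal space, and set
$$L_m(\zeta)=\int_0^\infty e^{0.9r}\,\big|\Pi_me^{rDV_0(m)}\zeta\big|^2dr .$$
By Lemma 3, this nonnegative quadratic form is finite and smooth in $m$. Its kernel is the tangent space, and $\nabla L_m(\zeta)\cdot DV_0(m)\zeta\le-0.9L_m(\zeta)$.

Let $m=\pi(w)$ be the point of $\mathcal M$ nearest to $w$, let $\zeta=w-m$, and put $L(w)=L_m(\zeta)$. Then $L\asymp|\zeta|^2$ and $\nabla L=\nabla L_m(\zeta)+O(|\zeta|^2)$. Moreover,
$$V(w)=V(m)+DV_0(m)\zeta+O(\varepsilon|\zeta|+|\zeta|^2),$$
and $V(m)$ is a tangent vector of size $O(\varepsilon)$. Hence $\nabla L\cdot V\le-0.8L$ in a fixed neighborhood of $\mathcal M_0$ when $\varepsilon$ is small.

While the curve stays in that neighborhood, $L'\le-0.7L+O(e^{-2\tau/3})$. Since $0.7>2/3$, this gives $|\zeta|=O(e^{-\tau/3})$. Write $\pi(w)=m(\tilde E,\tilde x)$. By Lemma 2,
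$$\tilde E'=O(e^{-\tau/3}),\qquad\tilde x'=f(\tilde x)+O(e^{-\tau/3}).$$
So the curve stays within $O(e^{-\tau_0/3})$ of $\mathcal M_0$ and never leaves the neighborhood.

If $\tau_1=\infty$, then $\tilde E=E+O(e^{-\tau/3})$ for some $E$. For $\sigma\ge\tau$, the $\sigma$-derivative of $\varphi_{\tau-\sigma}(\tilde x(\sigma))$ is $O(e^{(\sigma-\tau)/6}e^{-\sigma/3})$. The limit as $\sigma\to\infty$ therefore exists and lies within $O(e^{-\tau/3})$ of $\tilde x(\tau)$. As a function of $\tau$, this limit is a trajectory of $f$. $\blacksquare$

We now bring the run near $\mathcal M_0$. Fix $x_0\in S^{N-1}$ and a large number $s_0$, and write $m_0=m(E_0,x_0)$. Choose rational $a_*$ and $z_*$ with
$$\Big|a_*-\log\frac n{N+4}\Big|\le s_0^{-1/3},\qquad|z_*-s_0^\Delta m_0|\le1 .$$
Since $n>N+4$, the number $a_*$ is bounded below by a positive constant.

**Lemma 5.** *There are rational $\Lambda\ge2/a_*$ and $0<\bar\eta\le1/\Lambda$, independent of $A$, with the following properties. On $\mathcal X$ we have $\bar\eta|\theta|\le1$, and $F_A$ is $\frac1{10}$-Lipschitz from the trace norm to the spectral norm. Every run has an index $t_0$, with $\Gamma_{t_0}$ bounded independently of the run, at which*
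$$0\le a_{t_0}=O(1),\qquad s_0^{-\Delta}z_{t_0}=m_0+O(s_0^{-1/3}),\qquad y_{t_0}\le-s_0 .$$

*Proof.* Recursion (3) is an Euler scheme, with steps $\Lambda\gamma_t$, for the globally Lipschitz equation
$$\vartheta'=\big(\chi a_*,\ \chi z_*,\ -\langle W,X^\circ\rangle\big),\qquad X=\mathcal G(\mathcal Y(\vartheta)),\qquad\vartheta(0)=0 .$$
The error in its right-hand side is at most $1/\Lambda+\Lambda\bar\eta$ times a constant depending on $s_0$.

Let $g(\lambda)=\operatorname{tr}e^{\lambda W}$. Substitution shows that the equation is solved by
$$(a,z)=\lambda\,(a_*,z_*),\qquad e^y=n-g(\lambda),\qquad\lambda'=1-g(\lambda)/n,\qquad\lambda(0)=0 .$$
The function $g$ is convex and $g(0)=n-1$. Since $e^{\mathcal H(m_0)}=N+4$, Lemma 1 gives $g(1)=n+O(s_0^{-1/3})$.

By convexity, $g=n$ has a unique positive root $\lambda_*=1+O(s_0^{-1/3})$, and $\lambda'\ge(1-\lambda/\lambda_*)/n$. Hence $\lambda\uparrow\lambda_*$ and $y\to-\infty$, uniformly in $A$. Fix a time at which $\lambda=1+O(s_0^{-1/3})$ and $y\le-s_0-1$.

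Take $\Lambda$ large and then $\bar\eta$ small. By Gronwall's inequality, at its first step past that time the scheme is within distance $1$ of this state. Call that step $t_0$. The sequence $a_t$ is nondecreasing by (3), so $a_{t_0}\ge0$. Decreasing $\bar\eta$ gives the remaining claims. $\blacksquare$

**Theorem 1 (Universality).** *Fix $N,d\ge2$ and a nonempty open set $\mathcal U\subseteq S^{N-1}$. There are rational parameters in (2) and a number $\Gamma_*>0$ such that the following holds for every $f=Ak$ satisfying Assumption 1.*

*For every run of Algorithm 1 on the skew map $F_A$, there are a point $x_*\in\mathcal U$ and continuous injective maps $\iota,\bar\iota:S^{N-1}\to\mathrm{SOL}(\mathcal X,F_A)$ such that, with $\tau_t=\log(\Gamma_t/\Gamma_*)$,*
$$X_t=\iota\big(\varphi_{\tau_t}(x_*)\big)+O(\Gamma_t^{-1/3}),\qquad\overline X_t=\bar\iota\big(\varphi_{\tau_t}(x_*)\big)+O(\Gamma_t^{-1/3}).\tag{6}$$
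*The constants in (6) depend only on $N$, $d$ and $\mathcal U$.*

*Proof.* Pick $x_0\in\mathcal U$, let $s_0$ be large, and apply Lemma 5. For $t\ge t_0$ write $\chi_t=(X_t)_{nn}$ and define
$$S_t=s_0+\sum_{j=t_0}^{t-1}\gamma_j,\qquad\ell_t=\sum_{j=t_0}^{t-1}\Lambda\gamma_j\chi_j,\qquad w_t=S_t^{-\Delta}(z_t-\ell_tz_*).$$

*Step 1: an inequality near $\mathcal M_0$.* Let $s\ge s_0$ and $r=(s_0/s)^{1/3}\le1$. For $w\in\mathcal M_0$, equation (4) and $|f|\le1/6$ give
$$(s_0/s)^\Delta m_0\cdot\nabla\mathcal H(w)\ge\mu b\kappa\,(45.5\,r-36.5\,r^2)\ge0 .$$
Fix a small compact neighborhood $\mathcal N$ of $\mathcal M_0$, independent of $s_0$, on which $C\succ0$ and the left-hand side is at least $-a_*/4$.

*Step 2: the run stays in this regime.* We claim that for all $t\ge t_0$,
$$w_t\in\mathcal N,\qquad y_t\le-s_0-\tfrac12\Lambda a_*(S_t-s_0).\tag{7}$$
This holds at $t_0$. Suppose it holds up to $t$, and let $t_0\le j\le t$.

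The predictor changes $\vartheta_j$ by at most $1$, and $a_j\ge0$. Hence $\chi_j=O(e^{y_j})=O(e^{-S_j})$. Summing $\Lambda\gamma_je^{y_j}$ with the help of (7) and $\Lambda\gamma_j\le1$ gives $\ell_j=O(e^{-s_0})$. In particular, $a_j=a_{t_0}+\ell_ja_*=O(1)$. It follows that
$$X_j^\circ=(1-\chi_j)\,\mathcal G\big(\hat aI_1+\mathcal E(S_j^\Delta\hat w)\big),\qquad\hat a=O(1),\quad\hat w=w_j+O(S_j^{-1/3}).$$
Lemma 1 now yields
$$X_j=\rho(w_j)\oplus0+O(S_j^{-1/3}),\qquad S_j^\Delta\mathcal E^*(X_j^\circ)=\nabla\mathcal H(w_j)+O(S_j^{-1/3}).\tag{8}$$
By (8) and Step 1,
$$\langle W,X_t^\circ\rangle=a_*+(s_0/S_t)^\Delta m_0\cdot\nabla\mathcal H(w_t)+O(s_0^{-1/3})\ge a_*/2 .$$
This proves the second part of (7) at $t+1$.

By (3), the increment of $z_j-\ell_jz_*$ is $\gamma_jJ\mathcal E^*(X_j^\circ)$. Using (8) and $s^{-\Delta}Js^{-\Delta}=J/s$, we get
$$w_{j+1}-w_j=\log\frac{S_{j+1}}{S_j}\,\big(V(w_j)+O(S_j^{-1/3})\big).$$
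Interpolate the points $w_j$ linearly in the time $\log S_j$. The resulting curve satisfies the hypotheses of Lemma 4 with initial time $\log s_0$ and with $K$ independent of $s_0$. Thus $\operatorname{dist}(w_{t+1},\mathcal M_0)=O(s_0^{-1/3})$, and $w_{t+1}\in\mathcal N$ when $s_0$ is large. This proves (7).

*Step 3: the last iterate.* Lemma 4 now applies on the whole half-line. It gives $E$ and $x_*$. Fix $s_0$ large enough that $x_*\in\mathcal U$ and $E\in[1/2,1]$; from here on, constants may depend on $s_0$.

Set $\Gamma_*=s_0/\bar\eta$. Since $S_t=\bar\eta\Gamma_t+O(1)$, equation (8) gives the first part of (6) with
$$\iota(x)=\frac1{2e^E+N}\left[e^E\oplus\Big(I_{N+1}+\frac{e^E-1}{17}\binom4x\binom4x^{T}\Big)\right]\oplus0 .\tag{9}$$
In this matrix, $N$ of the entries form a fixed positive multiple of $x$, so $\iota$ is injective.

Every $X\in\mathcal X$ supported on the first $n_1$ coordinates is a solution. Indeed, for such $X$ we have $F_A(X)=0\oplus\bar\eta\Lambda a_*\succeq0$ and $\langle F_A(X),X\rangle=0$.

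*Step 4: the averaged iterate.* Put $\Gamma_{-1}=0$. For $s\in(\Gamma_{j-1},\Gamma_j]$, Step 3 gives $X_j=\iota(\varphi_{\log(s/\Gamma_*)}(x_*))+O(s^{-1/3})$. Average over $s\in(0,\Gamma_t]$ and substitute $s=\Gamma_te^{-r}$. This gives the second part of (6) with
$$\bar\iota(x)=\int_0^\infty e^{-r}\,\iota(\varphi_{-r}(x))\,dr ,$$
which is again supported on the first $n_1$ coordinates.

The same $N$ entries now form a positive multiple of $\Upsilon(x)=\int_0^\infty e^{-r}\varphi_{-r}(x)\,dr$. The map $\Upsilon-\mathrm{id}$ has Lipschitz constant at most $\int_0^\infty e^{-r}(e^{r/6}-1)\,dr=1/5$. So $\bar\iota$ is injective. $\blacksquare$

**Remark 1.** Theorem 1 covers every polynomial equation $\Xi'=P(\Xi)$ on $\mathbb R^{N-1}$, through the Poincaré compactification. Let $P$ have degree at most $D\ge1$. Write $x=(x^0,x^\perp)$ and put
$$\widehat P(x)=\big(0,\ (x^0)^DP(x^\perp/x^0)\big),\qquad f(x)=\widehat P(x)-\big(x\cdot\widehat P(x)\big)x .\tag{10}$$
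The field $f$ is polynomial and tangent to the sphere, and the hemisphere $x^0>0$ is invariant. On it, $\Xi=x^\perp/x^0$ satisfies $\Xi'=(x^0)^{D-1}P(\Xi)$. This time factor is bounded below wherever $\Xi$ is bounded, so every forward-complete trajectory is traversed entirely.

Thus, up to an embedding and a change of time, the AM-SMD output can follow a trajectory of the Lorenz system. With oscillators of rationally independent frequencies, its set of limit points can be a torus of any dimension.

## IV. Undecidability of Convergence

Theorem 1 locates the initial point only within an open set. We therefore need a simulation that works for all time from an open set of initial conditions.

A counter machine has configurations $\zeta=(\zeta_0,\dots,\zeta_l)\in\mathbb N^{l+1}$. Here $\zeta_0$ is one of finitely many states and the other entries are counters. A step adds a vector $D(i,S)$ determined by the state $i$ and the set $S$ of nonzero counters, and it changes each counter by at most one. Such machines can carry out any algorithm [22].

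We fix one machine with a distinguished state $0$ that behaves as follows.

- On input $2e$, it runs forever and enumerates the $e$th computably enumerable set $\mathcal W_e\subseteq\mathbb N^2$ without repetition. For each enumerated pair $(j,i)$, it spends one step in state $0$ with $\zeta_1=j$ and then leaves that state. It never visits state $0$ otherwise.
- On input $2e+1$, it simulates the $e$th Turing machine. If that machine halts, it sets $\zeta_1=0$ and freezes in state $0$. Otherwise it never visits state $0$.

**Lemma 6.** *There are $N$, $d$ and a nonempty open $\mathcal U\subseteq S^{N-1}$ with the following property. From each input one can compute a rational $A$ satisfying Assumption 1 such that, for all $x\in\mathcal U$:*

*(a) On input $2e$, $\varphi_\tau(x)$ converges as $\tau\to\infty$ if and only if $\{i:(j,i)\in\mathcal W_e\}$ is finite for every $j$.*

*(b) On input $2e+1$, $\varphi_\tau(x)$ converges. The last coordinate of its limit is at least $1/5$ if the $e$th Turing machine halts, and is $0$ otherwise.*

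*Proof.* Symbols are local to this proof. Let $\sigma(t)=1/(1+e^{-t})$.

*The system.* The variables are $T,\alpha,\beta\in\mathbb R$, two registers $y,z\in\mathbb R^{l+1}$, finitely many *gates*, and two final coordinates $R,Q\in\mathbb R$. A gate $[P]$ is a scalar variable attached to a polynomial $P(T,\alpha,z)$. The equations are
$$T'=1,\qquad\alpha'=\beta,\qquad\beta'=-\alpha,\qquad[P]'=[P]\,(1-[P])\,P',$$
$$y'=T\,[T(\alpha-\tfrac12)]\,(z+\delta-y),\qquad z'=T\,[T(-\alpha-\tfrac12)]\,(y-z),$$
$$R'=2T,\qquad Q'=(T^2\Omega)',$$
where
$$\delta=\sum_{i,S}D(i,S)\,\big[T(\tfrac14-(z_0-i)^2)\big]\prod_{j\in S}[T(z_j-\tfrac12)]\prod_{j\notin S}[T(\tfrac12-z_j)],$$
$$\Omega=[T(\tfrac12-z_0)]\,[-z_1].$$
Expanding $P'$ and $(T^2\Omega)'$ by the chain rule gives a fixed polynomial system with rational coefficients. Call its state $\Xi$ and its time $r$.

Let $\zeta^0,\zeta^1,\dots$ be the computation on the given input. Call an initial condition *good* if

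- $T_0<T<T_0+1$, where $T_0$ is a large constant;
- $(\alpha,\beta)$, $y$ and $z$ are at distance less than $1/100$ from $(0,1)$, $\zeta^0$ and $\zeta^0$, respectively;
- $\sigma(P-1)<[P]<\sigma(P+1)$ for every gate.

The good initial conditions form a nonempty open set, and a rational ball inside it can be computed from the input.

*The simulation.* From a good initial condition, every gate equals $\sigma(P+o_P)$ for a constant $|o_P|<1$. The solution exists for all $r\ge0$, and $|\alpha-\sin r|<1/100$. In this part, constants depend only on the machine.

If $g_1,g_2$ denote the two gates involving $\alpha$, then
$$(y-z)'=-T(g_1+g_2)(y-z)+Tg_1\delta .$$
Since $\delta=O(1)$, we have $y-z=O(1)$ at all times.

Put $T_j=T_0+2\pi j$, $\epsilon_j=e^{-T_j/8}$ and $z^j=z(2\pi j)$, and suppose $|z^j-\zeta^j|\le1/10$. During the first half of the period $[2\pi j,2\pi j+2\pi]$ we have $Tg_2=O(\epsilon_j)$, so $z$ moves by $O(\epsilon_j)$. Every gate argument in $\delta$ then has the same sign as at $z=\zeta^j$, and modulus at least $3T/16$. Hence
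$$\delta=\zeta^{j+1}-\zeta^j+O(\epsilon_j).$$
Also $\int Tg_1\ge T_j/2$ over this half-period. So $y$ ends it at $z^j+\zeta^{j+1}-\zeta^j+O(\epsilon_j)$.

During the second half the two gates exchange roles: $y$ moves by $O(\epsilon_j)$ and $z$ relaxes to $y$. Therefore
$$z^{j+1}-\zeta^{j+1}=z^j-\zeta^j+O(\epsilon_j),$$
and during the period $z$ stays within $O(\epsilon_j)$ of the segment $[z^j,z^{j+1}]$. For large $T_0$ the errors have a small sum. By induction, $|z^j-\zeta^j|\le1/10$ for all $j$, and $z$ stays within $1/8$ of $[\zeta^j,\zeta^{j+1}]$ during period $j$.

*The output.* As $r\to\infty$, we have $R=T^2+O(1)$ and $Q=T^2\Omega+O(1)$, while all other coordinates are $O(T)$. So $\Xi/|\Xi|$ converges exactly when $\Omega$ does, and its last coordinate is $\Omega/\sqrt{1+\Omega^2}+o(1)$.

Along periods in which neither $\zeta^j$ nor $\zeta^{j+1}$ is in state $0$, the first factor of $\Omega$ tends to zero.

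In case (a), suppose that all the sets $\{i:(j,i)\in\mathcal W_e\}$ are finite. Along the remaining periods, if there are infinitely many, $z_1\to\infty$ and the second factor tends to zero. Thus $\Omega\to0$. If one of the sets is infinite, then $\limsup\Omega>0$. Also $\liminf\Omega=0$, since nonzero states occur infinitely often.

In case (b), $\Omega\to0$ if there is no halting. After halting, $z$ moves by $O(\epsilon_j)$ in period $j$ and therefore converges. Then $\Omega$ tends to a limit of at least $\sigma(-9/8)>0.24$, and the last coordinate of the limiting direction exceeds $1/5$.

*Passing to the sphere.* Translate and rescale $\Xi$ so that the computed ball becomes the unit ball. This changes neither the degree nor the limiting directions. Apply (10), and multiply the result by a small positive rational so that $\|A\|\le\varepsilon$. Take $\mathcal U=\{x\in S^{N-1}:|x^\perp|<x^0\}$. $\blacksquare$

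Recall that $\Pi^0_3$ is the class of sets defined by formulas $\forall j\,\exists u\,\forall v\ \mathcal R$ with $\mathcal R$ decidable. A $\Pi^0_3$-complete set is undecidable even with an oracle for the halting problem.

**Theorem 2 (Undecidability).** *There are $n$ and $\delta_0>0$ with the following property. Fix one of AM-SMD, mirror-prox and optimistic matrix multiplicative weights. Fix any computable nonsummable stepsize sequence in $(0,1]$, such as $1$, $1/\sqrt{t+1}$ or $1/(t+1)$. Consider skew maps $F$ on $\mathbb S_n$ with rational coefficients.*

*(a) The set of $F$ for which $\overline X_t$ converges is $\Pi^0_3$-complete.*

*(b) No algorithm, given an $F$ for which $\overline X_t$ converges, computes every entry of the limit to within $\delta_0$.*

*Both statements also hold for $X_t$. The hard instances are $\frac1{10}$-Lipschitz.*

*Proof.* Apply Theorem 1 with the $N,d,\mathcal U$ of Lemma 6. This fixes $n$ and finitely many rational parameters. The map $F_A$ is then rational and computable from the input of the counter machine.

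We have $\tau_t\to\infty$ and $\tau_{t+1}-\tau_t\to0$, and $\iota,\bar\iota$ are homeomorphisms onto their images. By (6), each of $X_t$ and $\overline X_t$ converges if and only if $\varphi_\tau(x_*)$ does.

(a) The iterates are computable from $F$, so the Cauchy criterion places the problem in $\Pi^0_3$. For hardness, take a formula $\forall j\,\exists u\,\forall v\ \mathcal R(j,u,v)$, and compute an index $e$ of the enumerable set
$$\mathcal W_e=\{(j,i):\ \forall u\le i\ \exists v\ \neg\mathcal R(j,u,v)\}.$$
The formula is true exactly when $\{i:(j,i)\in\mathcal W_e\}$ is finite for every $j$. Lemma 6(a) completes the reduction.

(b) On input $2e+1$, the trajectory converges to a zero $x_\infty$ of $f$. Both sequences then converge to $\iota(x_\infty)=\bar\iota(x_\infty)$. By (9) and $E\in[1/2,1]$, one fixed entry of this matrix is the last coordinate of $x_\infty$ times a factor that is at least some $c_0=c_0(N)>0$. By Lemma 6(b), computing this entry to within $\delta_0=c_0/20$ would decide the halting problem. $\blacksquare$

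**Remark 2.** By Tarski's theorem, every semialgebraic condition on $F$ defined over $\mathbb Q$ is decidable. This includes uniqueness of the solution, strict complementarity and rank conditions. No such condition is equivalent to convergence. In contrast, for the stepsizes $1/(t+1)$, the Euclidean averaged method converges on every one of these games [5].

## V. Conclusion

We studied quantum-entropy mirror descent on zero-sum semidefinite games. In the games constructed here, the averaged iterate approaches the solution set at rate $O(\Gamma_t^{-1/3})$ while following an arbitrary polynomial flow along it. As a result, whether it converges, and to what, is undecidable.

These are worst-case results for an exact oracle and the standard initial point, and the games have a whole face of solutions. We make no claim about generic games or about oracles with nondegenerate noise.

## VI. Appendix

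*Proof of Lemma 1.* Write $B=B(w)$, $C=C(w)$, $K=BC^{-1}$ and $L=aI+M$, so that
$$Y=\begin{pmatrix}aI&s^{1/3}B\\s^{1/3}B^T&-s^{2/3}C\end{pmatrix}.$$
Completing the square gives $Y\preceq L\oplus0$, and $\lambda_{\max}(Y)\ge a$. Hence $\operatorname{tr}e^Y\asymp1$, $\|Ye^{Y/2}\|=O(1)$, and $\|e^{rY}\|=O(1)$ for $r\in[0,1]$.

Let $R=(I\ \ s^{-1/3}K)$. Then $RY=(L\ \ 0)=LR+O(s^{-1/3})$, and
$$Re^Y-e^LR=\int_0^1e^{(1-r)L}(RY-LR)e^{rY}dr=O(s^{-1/3}).$$
Therefore the upper left block satisfies $(e^Y)_{11}=e^L+O(s^{-1/3})$.

Let $U_1,U_2$ be the two row blocks of $e^{Y/2}$. The second row block of $Ye^{Y/2}=O(1)$ reads $s^{1/3}B^TU_1-s^{2/3}CU_2=O(1)$. Thus $s^{1/3}U_2=K^TU_1+O(s^{-1/3})$. Since $(e^Y)_{ij}=U_iU_j^T$,
$$s^{1/3}(e^Y)_{12}=e^LK+O(s^{-1/3}),\qquad s^{2/3}(e^Y)_{22}=K^Te^LK+O(s^{-1/3}).$$
The first two claims follow. For $X=\mathcal G(Y)$ and a unit vector $h$,
$$\begin{aligned}h\cdot s^\Delta\mathcal E^*(X)&=2s^{1/3}\langle X_{12},B(h)\rangle-s^{2/3}\langle X_{22},C(h)\rangle\\&=2\langle\rho K,B(h)\rangle-\langle K^T\rho K,C(h)\rangle+O(s^{-1/3}).\end{aligned}$$
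The main term equals $\nabla\mathcal H(w)\cdot h$, because $d\mathcal H=\langle\rho,dM\rangle$ and $dM=dB\,K^T+K\,dB^T-K\,dC\,K^T$. $\blacksquare$
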